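\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\def\<{\langle}\def\>{\rangle}
\def\Tr{{\rm Tr}}\def\Var{{\rm Var}}\def\op{{\rm op}}\def\test{{\rm test}}
\def\sT{{\mathsf T}}\def\id{{\mathbf I}}\def\eps{\varepsilon}
\def\cR{{\mathcal R}}\def\cV{{\mathcal V}}\def\sR{{\mathsf R}}\def\evn{{\mathsf m}}
\def\sfc{{\mathsf c}}\def\sfC{{\mathsf C}}
\def\bA{{\boldsymbol A}}\def\bB{{\boldsymbol B}}\def\bG{{\boldsymbol G}}
\def\bM{{\boldsymbol M}}\def\bP{{\boldsymbol P}}\def\bX{{\boldsymbol X}}\def\bZ{{\boldsymbol Z}}
\def\ba{{\boldsymbol a}}\def\bb{{\boldsymbol b}}\def\bd{{\boldsymbol d}}\def\bg{{\boldsymbol g}}
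\def\br{{\boldsymbol r}}\def\bu{{\boldsymbol u}}\def\bv{{\boldsymbol v}}
\def\bx{{\boldsymbol x}}\def\by{{\boldsymbol y}}\def\bz{{\boldsymbol z}}
\def\bbeta{{\boldsymbol\beta}}\def\bSigma{{\boldsymbol\Sigma}}
\def\bLambda{{\boldsymbol\Lambda}}\def\bDelta{{\boldsymbol\Delta}}
\def\hb{\hat{\bb}}\def\ob{\bar{\bb}}

\title{The test error of Kernel Ridge Regression:\\
a short proof of the non-asymptotic deterministic equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider kernel ridge regression (KRR) trained on $n$ i.i.d.\ samples. Misiakiewicz and Saeed proved that its test error agrees, up to an explicit relative error, with a closed-form expression in the kernel eigenvalues and the coefficients of the target. Their theorem allows infinite-dimensional features, heavy-tailed high-degree eigenfunctions, and targets outside the RKHS. Its proof rests on a long analysis of products of two resolvents.

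In this paper, we give a short proof of the same theorem, with a smaller logarithmic factor in the rate. We pair the normal equations with one affine function of the estimator and remove one sample. This yields a scalar linear equation for the expected test error, whose solution is the deterministic equivalent. Signal, label noise and misspecification are handled together, and no estimate on a product of two resolvents is needed beyond its norm.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

Let $(\bu_i,y_i)_{i\le n}$ be i.i.d.\ pairs with $y_i=f_*(\bu_i)+\eps_i$, where the noise is centered, has variance $\sigma_\eps^2$, and is independent of the covariate. Fix a trace-class kernel with eigenvalues $\xi_1\ge\xi_2\ge\cdots>0$ and orthonormal eigenfunctions $\psi_j$, indexed by $j\le p$ with $p\le\infty$. We represent a covariate by its feature vector $\bx=(\sqrt{\xi_j}\,\psi_j(\bu))_j$, whose second moment is $\bSigma={\rm diag}(\xi_j)$. We expand the target as $f_*=\sum_j\beta_{*,j}\psi_j$, with $\|\bbeta_*\|_2<\infty$.

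Write $\bX$ for the matrix with rows $\bx_i^\sT$. KRR with regularization $\lambda\ge0$ returns the predictor $\bx\mapsto\<\bx,\bX^\sT\ba\>$, and its test error is
\begin{equation}\label{eq:test}
\cR_\test=\sigma_\eps^2+\big\|\bbeta_*-\bSigma^{1/2}\bX^\sT\ba\big\|_2^2,
\qquad \ba:=(\bX\bX^\sT+\lambda)^{-1}\by .
\end{equation}
The problem is to predict this random quantity at finite $n$, up to a factor close to one.

\subsection{A deterministic equivalent for the test error}

Let $\lambda_*>0$ solve $n-\lambda/\lambda_*=\Tr(\bSigma(\bSigma+\lambda_*)^{-1})$, and set
\begin{equation}\label{eq:equiv}
\sR_n:=\frac{\lambda_*^2\<\bbeta_*,(\bSigma+\lambda_*)^{-2}\bbeta_*\>+\sigma_\eps^2}
{1-\frac1n\Tr\big(\bSigma^2(\bSigma+\lambda_*)^{-2}\big)} .
\end{equation}
The master theorem of Misiakiewicz and Saeed \cite[Theorem 1]{MS24} bounds $|\cR_\test/\sR_n-1|$ with high probability. It assumes that the top eigenfunctions are concentrated and that the Gram matrix of the others is close to a multiple of the identity.

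Their proof expands $\cR_\test$ in three parts of the labels: the low-degree signal, the high-degree signal and the noise. The resulting terms contain two copies of the resolvent. Deterministic equivalents for such products are obtained from an expansion that removes two samples at a time. The high-degree signal is uncorrelated with the low-degree features but is not independent of them, so four further functionals each need a concentration bound and a computation of the mean. The noise terms are handled by the Hanson--Wright inequality. Finally, the analysis of the training error is used to restore the high-degree features.

\subsection{Summary of main results}

\paragraph*{Approximation guarantee.}
Theorem \ref{thm:main} below contains \cite[Theorem 1]{MS24}. It has the same assumptions, the same probability and the same powers of the spectral parameter. It covers $\lambda=0$ and $p=\infty$. The factor $\log^{3\beta+1/2}(n)$ in the original rate, where $\beta$ is the tail exponent of the features, becomes $\log^{1/2}(n)$. We do not revisit the other results of \cite{MS24}, such as those on general resolvent functionals, on the variance term alone, or on cross-validation.

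\paragraph*{Technical contributions.}
Write \eqref{eq:equiv} as $N/(1-\Upsilon)$. We never expand the test error. Instead we show directly that its mean nearly solves
\[
R=N+\Upsilon R .
\]
This follows from the algebraic identity \eqref{eq:key} and one leave-one-out step. The random matrix input reduces to two scalar quadratic forms, each linear in the resolvent and each needed only in $L^2$. The labels enter only through their correlation with the features and a moment bound, so the noise and the high-degree signal need no argument of their own. The outside tools are one martingale inequality and three textbook facts on empirical processes. They are stated in Appendix \ref{app:tech}, and no lemma of \cite{MS24} is invoked.

\paragraph*{Organization.}
Section \ref{sec:main} states the assumptions and the theorem. Section \ref{sec:outline} introduces a truncated model and the key identity. Appendix \ref{app:trunc} analyzes the truncated model, and Appendix \ref{app:test} deduces the theorem.

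\subsection{Related literature}

Formula \eqref{eq:equiv} was derived for kernels by methods of statistical physics (see, e.g., \cite{CBP21}) and proved for linear models with $p\asymp n$ in \cite{DW18,HMRT22}. Cheng and Montanari \cite{CM24} obtained multiplicative, dimension-free bounds for concentrated features and smooth targets. The closest work to ours is \cite{MS24}, which contains the only proof we know of the theorem in this generality. Its framework has since been extended to random features \cite{DLM24,WCMM26} and applied to anisotropic data \cite{RWL26}. Two recent papers give other routes to products of resolvents: Louart \cite{Lou26} differentiates a perturbed resolvent by Cauchy's formula, and Stark and D\"ornemann \cite{SD26} average leave-one-out quadratic forms. Both give additive bounds with the spectral parameter in a fixed compact set, which does not cover the present setting.

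Several ingredients below are borrowed. From \cite{MS24} we keep the truncated model, the rescaled resolvent, the split into a martingale part and a deterministic part, and the plan of treating the high-degree Gram matrix as a perturbation. Proposition \ref{prop:forms} is the classical Sherman--Morrison derivation of the Marchenko--Pastur equation \cite{BZ08}, with the intermediate point used in \cite{CL22,MS24}. Our bound on the resolvent combines the small-ball method \cite{KM15} with the usual Rademacher estimate for an ellipsoid \cite{BBM05}. Deducing concentration from one-sample stability is standard \cite{BE02}.

The equation $R=N+\Upsilon R$ is also known: it fixes the noise level of the equivalent sequence model \cite[Section 2]{CM24}. Risk equations of this kind were derived by leave-one-out arguments on the estimator in \cite{EBBLY13,EK18}, in the proportional regime. For Gaussian designs, \cite{Bel23} obtains related identities from Stein's formula. Exchangeability gives a short proof of upper bounds on the ridge risk in \cite{MR22}. What we add is the identity \eqref{eq:key}, and the observation that it closes the equation in one step, with relative errors, under the assumptions of \cite{MS24}.

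\section{Test error of kernel ridge regression}\label{sec:main}

We recall the setting of \cite{MS24} in Sections \ref{sec:setting} and \ref{sec:ass}. Section \ref{sec:master} states the theorem and compares it with the original.

\subsection{Setting and definitions}\label{sec:setting}

We normalize $\xi_1=1$ and fix a cutoff $\evn\le p$, possibly infinite. The subscripts $0$ and $+$ refer to the coordinates $j\le\evn$ and $j>\evn$. Thus $\bx=(\bx_0,\bx_+)$, $\bX=[\bX_0,\bX_+]$, $\bSigma={\rm diag}(\bSigma_0,\bSigma_+)$, $\bbeta_*=(\bbeta_0,\bbeta_+)$ and $f_*=f_0+f_+$. Define
\[
\bz:=\bSigma_0^{-1/2}\bx_0,\qquad
\lambda_+:=\lambda+\Tr(\bSigma_+),\qquad
r_\lambda(\evn):=\lambda_+/\xi_{\evn+1}.
\]
Note that $\E[\bz\bz^\sT]=\id$. When $\evn=p$ we put $\xi_{\evn+1}=0$ and $r_\lambda(\evn)=\infty$.

\subsection{Assumptions}\label{sec:ass}

\begin{assumption}[Concentration]\label{ass:x}
There are constants $\sfc_x,\sfC_x,\beta>0$ and numbers $\varphi_1,\varphi_2\ge1$, $p_2\in(0,1)$ with the following properties.
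\begin{itemize}
\item[\rm(a)] \emph{(Low-degree features.)} For all $t>0$, all vectors $\bv$ and all p.s.d.\ matrices $\bA$ with finitely many nonzero entries,
\begin{align}
\P\big(|\<\bv,\bz\>|>t\|\bv\|_2\big)&\le\sfC_x\exp(-\sfc_xt^{2/\beta}),\tag{a1}\label{a1}\\
\P\big(|\bz^\sT\bA\bz-\Tr(\bA)|>t\varphi_1\|\bA\|_F\big)&\le\sfC_x\exp(-\sfc_xt^{1/\beta}).\tag{a2}\label{a2}
\end{align}
\item[\rm(b)] \emph{(High-degree features.)} With probability at least $1-p_2$, the matrix $\bDelta:=\bX_+\bX_+^\sT-\Tr(\bSigma_+)\id_n$ satisfies
\[
\|\bDelta\|_\op\le\delta\lambda_+,\qquad\text{where }\ \delta:=\varphi_2\sqrt{n/r_\lambda(\evn)} .
\]
\item[\rm(c)] \emph{(Target function.)} For all $t>0$, $\ \P(|f_+|>t\|\bbeta_+\|_2)\le\sfC_x\exp(-\sfc_xt^{2/\beta})$.
\end{itemize}
\end{assumption}

\begin{assumption}[Label noise]\label{ass:eps}
The noise is sub-Gaussian: $\|\eps_i\|_{L^q}\le\kappa_\eps\sigma_\eps\sqrt q$ for all $q\ge2$.
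\end{assumption}

A subscript $x$ on a constant indicates dependence on $(\sfc_x,\sfC_x,\beta)$, and a subscript $\eps$ indicates dependence on $\kappa_\eps$.

\begin{remark}[Normalizations]\label{rmk:norm}
We have made explicit two conventions that the statement in \cite{MS24} needs.

First, $\varphi_1\ge1$. For $\evn\ge2$ this only changes constants. Indeed, $(z_1^2-1)^2+(z_2^2-1)^2+2z_1^2z_2^2\ge1$ pointwise, so \eqref{a2} forces $\varphi_1\ge c_x>0$. For $\evn=p=1$ and $x=\pm1$, any $\varphi_1>0$ satisfies \eqref{a2}, and letting $\varphi_1\to0$ would make the theorem false for Gaussian noise.

Second, the sub-Gaussian norm of the noise is measured in units of $\sigma_\eps$. To see that this is necessary, take $\bx\sim{\sf N}(0,\id_n)$, $\lambda=n$, $f_*=0$, and noise that is a random sign with probability $n^{-2}$ and zero otherwise. Then $\cR_\test=\sigma_\eps^2$ with probability at least $1-1/n$, while $\sR_n/\sigma_\eps^2$ is a constant larger than $1$.
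\end{remark}

\subsection{A master theorem}\label{sec:master}

The spectrum enters the bound through any number $\nu$ such that
\begin{equation}\label{eq:nu}
\nu\ge1+\frac1{\lambda_+}\sum_{\eta n<j\le\evn}\xi_j ,\qquad\quad \lambda_+\nu\ge n^{-K}.
\end{equation}
Here $\eta=\eta_x\in(0,1/2)$ is a constant fixed in Appendix \ref{app:apriori}.

\begin{theorem}[Deterministic equivalent for the KRR test error]\label{thm:main}
Let $D,K>0$, $n\ge3$, $\lambda\ge0$ and $\lambda_+>0$. Suppose that Assumptions \ref{ass:x} and \ref{ass:eps} hold, that $\nu$ satisfies \eqref{eq:nu}, and that
\begin{equation}\label{eq:cond}
\delta\le\tfrac12,\qquad\quad\varphi_1\nu^6\sqrt{\log n}\le K\sqrt n .
\end{equation}
Then, with probability at least $1-n^{-D}-p_2$,
\begin{equation}\label{eq:main}
|\cR_\test-\sR_n|\le C_{x,\eps,D,K}\left\{\varphi_1\nu^6\sqrt{\frac{\log n}{n}}+\nu\,\varphi_2\sqrt{\frac{n}{r_\lambda(\evn)}}\right\}\sR_n .
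\end{equation}
\end{theorem}

\begin{remark}[Comparison with \cite{MS24}]
The original theorem uses the value
\[
\nu=1+\lambda_+^{-1}\,\xi_{\lfloor\eta n\rfloor}\,r_{\sf eff}\sqrt{\log r_{\sf eff}},
\]
with $\nu=1$ if $\lfloor\eta n\rfloor>\evn$ (and $\xi_0$ read as $\xi_1$). By definition, the effective rank satisfies $r_{\sf eff}\ge n$ and $\sum_{k\le j\le\evn}\xi_j\le r_{\sf eff}\,\xi_k$ for $1\le k\le\min(n,\evn)$. So this $\nu$ satisfies the first inequality in \eqref{eq:nu}. The three conditions of \cite[Theorem 1]{MS24} are $\lambda_+\nu\ge n^{-K}$, $\delta\le1/2$ and $\varphi_1\nu^8\log^{3\beta+1/2}(n)\le K\sqrt n$, and they imply our remaining conditions. Its conclusion is \eqref{eq:main} with $\log^{3\beta+1/2}(n)$ in place of $\sqrt{\log n}$. It therefore follows from Theorem \ref{thm:main}.
\end{remark}

\section{Outline of the proof}\label{sec:outline}

We take $\evn<\infty$ until the last step of Appendix \ref{app:test}.

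\subsection{Deterministic equivalent for the truncated model}

Replacing $\bX_+\bX_+^\sT$ by $\Tr(\bSigma_+)\id_n$ turns KRR into ridge regression of the same labels on $\bz$. With $\bZ:=\bX_0\bSigma_0^{-1/2}$, the estimator is
\[
\hb:=\bM\bZ^\sT\by,\qquad\bM:=(\bZ^\sT\bZ+\bLambda)^{-1},\qquad\bLambda:=\lambda_+\bSigma_0^{-1}.
\]
Since $\E[y\bz]=\bbeta_0$, the test error of a vector $\bb\in\R^\evn$ is
\[
\cR(\bb):=\E\big[(y-\<\bb,\bz\>)^2\big]=\|\bb-\bbeta_0\|_2^2+\|\bbeta_+\|_2^2+\sigma_\eps^2 .
\]
For $t>0$, let $\bP_t:=t(t+\bLambda)^{-1}$ and $h(t):=t+\Tr(\bP_t)$. Then $0\preceq\bP_t\preceq\id$, $h(0^+)=0$ and $h'\ge1$. Hence $h(\mu)=n$ has a unique solution, and $\mu\le n$. Set
\[
\bP:=\bP_\mu,\qquad\ob:=\bP\bbeta_0,\qquad N:=\cR(\ob),\qquad\Upsilon:=\frac1n\Tr(\bP^2),\qquad\sR_{n,0}:=\frac N{1-\Upsilon}.
\]
The vector $\ob$ minimizes $\mu\cR(\bb)+\bb^\sT\bLambda\bb$. Also $1-\Upsilon\ge1-\Tr(\bP)/n=\mu/n$.

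\begin{theorem}[Truncated model]\label{thm:trunc}
Let $D,K>0$ and $n\ge3$. Under Assumptions \ref{ass:x}.(a), \ref{ass:x}.(c), \ref{ass:eps} and condition \eqref{eq:nu}, there is $C=C_{x,\eps,D,K}$ such that, with probability at least $1-n^{-D}$,
\[
|\cR(\hb)-\sR_{n,0}|\le C\varphi_1\nu^6\sqrt{\frac{\log n}n}\,\sR_{n,0},\qquad
\|\bM\|_\op\le\frac{C\nu}n,\qquad
\frac1n\|\by-\bZ\hb\|_2^2\le CN+\cR(\hb).
\]
\end{theorem}

\subsection{Proof strategy}

Introduce the affine function $\bg(\bb):=\bP(\bb+\ob-2\bbeta_0)$ and the quadratic $Q(\bb):=\<\bg(\bb),\bb-\bbeta_0\>$. Because $\bP(\id+\bLambda/\mu)=\id$, we have $\bb-\ob=\bP(\bb-\bbeta_0+\bLambda\bb/\mu)$. Therefore, for every $\bb$,
\begin{equation}\label{eq:key}
\cR(\bb)-N=\<\bb+\ob-2\bbeta_0,\,\bb-\ob\>=Q(\bb)+\frac1\mu\<\bg(\bb),\bLambda\bb\>.
\end{equation}
At $\bb=\hb$, the normal equations read
\begin{equation}\label{eq:normal}
\bLambda\hb=\sum_{i\le n}\big(y_i-\<\hb,\bz_i\>\big)\bz_i .
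\end{equation}
So the last term of \eqref{eq:key} is a sum of $n$ exchangeable terms, and its mean can be computed from one sample.

Split $\bg(\hb)$ into its value without that sample and the change the sample causes. To leading order, the first part cancels $\E Q(\hb)$. The second part carries the squared leave-one-out residual and contributes $\Upsilon\,\E\cR(\hb)$. This gives $\E\cR(\hb)\approx N+\Upsilon\,\E\cR(\hb)$. The same one-sample update shows that $\cR(\hb)$ concentrates. For finite $\evn$, Theorem \ref{thm:main} then follows from Theorem \ref{thm:trunc} by deterministic perturbation bounds.

\appendix

\section{Proof of the deterministic equivalent for the truncated model}\label{app:trunc}

Section \ref{app:prelim} fixes notation and states two technical bounds, which are proved in Section \ref{app:tech}. Section \ref{app:forms} contains the random matrix computation, and Section \ref{app:risk} proves Theorem \ref{thm:trunc}.

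\subsection{Preliminaries}\label{app:prelim}

We write $a\lesssim b$ for $a\le C_{x,\eps,D,K}\,b$. For a random variable $Y$ and a number $a\ge0$, we write
\[
Y\prec a\qquad\text{if}\qquad\|Y\|_{L^{k\log n}}\le C_{x,\eps,K,k}\,a\quad\text{for every }k\ge1 .
\]
By Minkowski's and H\"older's inequalities, such bounds can be added and multiplied. They imply $\|Y\|_{L^2}\lesssim a$. By Markov's inequality, they also imply $|Y|\lesssim a$ with probability at least $1-n^{-D-1}$.

\paragraph*{Moment bounds.}
Let $\gamma:=\max(\beta,1)$, and let $\|\cdot\|_*$ be the nuclear norm. For $q\ge2$, any vectors $\bv,\bb$ and any square matrix $\bB$,
\begin{equation}\label{eq:mom}
\begin{aligned}
\|\<\bv,\bz\>\|_{L^q}&\lesssim q^{\gamma/2}\|\bv\|_2,&\qquad
\|y-\<\bb,\bz\>\|_{L^q}&\lesssim q^{\gamma/2}\cR(\bb)^{1/2},\\
\|\bz^\sT\bB\bz\|_{L^q}&\lesssim q^\gamma\|\bB\|_*,&
\Var(\bz^\sT\bB\bz)&\lesssim\varphi_1^2\|\bB\|_F^2 .
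\end{aligned}
\end{equation}
The first bound comes from integrating \eqref{a1}. For the second, write $y-\<\bb,\bz\>=\<\bbeta_0-\bb,\bz\>+f_+ +\eps$ and bound each term. The third follows from the first, Cauchy--Schwarz and the singular value decomposition of $\bB$. For the fourth, apply \eqref{a2} to the positive and negative parts of $(\bB+\bB^\sT)/2$.

\paragraph*{Removing one sample.}
From now on $(\bz,y):=(\bz_n,y_n)$, and the subscript $-$ marks an object computed from the first $n-1$ samples. We write $\E_-$ and $\|\cdot\|_{q,-}$ for the expectation and the $L^q$ norm conditional on those samples. The bounds \eqref{eq:mom} hold conditionally when $\bv,\bb,\bB$ depend only on them. Define
\[
S:=\bz^\sT\bM_-\bz,\qquad w:=\frac1{1+S}\in(0,1],\qquad\rho:=y-\<\hb_-,\bz\>.
\]
The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
\bM=\bM_--w\bM_-\bz\bz^\sT\bM_-,\quad\ \bM\bz=w\bM_-\bz,\quad\ \hb=\hb_-+w\rho\,\bM_-\bz,\quad\ y-\<\hb,\bz\>=w\rho .
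\end{equation}
By independence,
\begin{equation}\label{eq:rho}
\E_-[\rho\bz]=\bbeta_0-\hb_-,\qquad\quad\E_-[\rho^2]=\cR(\hb_-).
\end{equation}

\paragraph*{Technical bounds.}
The first lemma turns one-sample stability into concentration.

\begin{lemma}\label{lem:conc}
Let $F$ be an integrable symmetric function of the $n$ samples, and let $F_-,W$ be functions of the first $n-1$. Suppose that $\|F-F_-\|_{q,-}\le q^{2\gamma}W$ for all $q\ge2$, and that $W\prec a$. Then
\[
\|F-\E F\|_{L^2}\lesssim a\sqrt n,\qquad\quad F-\E F\prec a\sqrt{n\log n}.
\]
\end{lemma}

The second gives rough bounds on
\[
U:=1+n\|\bM_-\|_\op+\Tr(\bM_-),\qquad\hat N:=\frac1n\|\by-\bZ\ob\|_2^2,\qquad H:=N+\cR(\hb_-).
\]
Note that $\Tr(\bM_-^2)\le U^2/n$.

\begin{lemma}\label{lem:apriori}
In the setting of Theorem \ref{thm:trunc}, we have $n/\mu\le\nu/\eta$, $\ U\prec\nu$, $\ \hat N\prec N$ and $H\prec\nu^2N$.
\end{lemma}

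\subsection{Deterministic equivalents for two quadratic forms}\label{app:forms}

\begin{proposition}\label{prop:forms}
Let $w_*:=\mu/n$ and $T:=\bz^\sT\bP\bM_-\bz$. In the setting of Theorem \ref{thm:trunc},
\[
\|w-w_*\|_{L^2}\lesssim\frac{\varphi_1\nu^2}{\sqrt n},\qquad\quad\|w_*T-\Upsilon\|_{L^2}\lesssim\frac{\varphi_1\nu^3}{\sqrt n}.
\]
\end{proposition}

\begin{proof}
For a deterministic matrix $\bA$ with $\|\bA\|_\op\le1$, let $T_\bA:=\bz^\sT\bA\bM_-\bz$. Thus $S=T_\id$ and $T=T_\bP$.

\medskip\noindent\textbf{Step 1: Fluctuations.}
The matrix $\bM_--\bM$ is p.s.d., and
\begin{equation}\label{eq:rank1}
\Tr(\bM_--\bM)=w\|\bM_-\bz\|_2^2\le wS\|\bM_-\|_\op\le U/n .
\end{equation}
By Lemma \ref{lem:conc}, $\Tr(\bA\bM)$ has standard deviation $\lesssim\nu/\sqrt n$. By \eqref{eq:rank1} again, so does $\Tr(\bA\bM_-)=\E_-T_\bA$. The conditional variance of $T_\bA$ is $\lesssim\varphi_1^2U^2/n$ by \eqref{eq:mom}. Hence
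\begin{equation}\label{eq:fluct}
\|T_\bA-\E T_\bA\|_{L^2}\lesssim\varphi_1\nu/\sqrt n .
\end{equation}

\noindent\textbf{Step 2: Means.}
Take expectations in $\bLambda\bM=\id-\sum_i\bz_i\bz_i^\sT\bM$. Exchangeability and \eqref{eq:SM} give $\bLambda\E\bM=\id-n\E[w\bz\bz^\sT\bM_-]$. We also have $\E\bM_-=\E[\bz\bz^\sT\bM_-]$. So, for $0<t\le n$,
\[
(t+\bLambda)\E\bM_-=\id+\bLambda\E[\bM_--\bM]+\E\big[(t-nw)\bz\bz^\sT\bM_-\big].
\]
Multiply on the left by $\bA\bP_t/n$ and take the trace. For the middle term on the right, use $\|\bP_t\bLambda\|_\op\le t\le n$ and \eqref{eq:rank1}. For the last term, use Cauchy--Schwarz and $\|\bz^\sT\bM_-\bA\bP_t\bz\|_{2,-}\lesssim U$. We obtain
\begin{equation}\label{eq:mean}
\frac1n\big|t\,\E T_\bA-\Tr(\bA\bP_t)\big|\lesssim\frac\nu n+\nu\,\Big\|w-\frac tn\Big\|_{L^2}.
\end{equation}

\noindent\textbf{Step 3: Concluding.}
First take $\bA=\id$ and $t=n/(1+\E S)$. Then $|w-t/n|\le|S-\E S|$. Since $t\,\E S=n-t$, the left side of \eqref{eq:mean} equals $|h(\mu)-h(t)|/n$, which is at least $|w_*-t/n|$. Together with \eqref{eq:fluct}, this proves the first bound. The second follows from the first, by \eqref{eq:fluct} and \eqref{eq:mean} with $\bA=\bP$ and $t=\mu$.
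\end{proof}

\subsection{Proof of Theorem \ref{thm:trunc}}\label{app:risk}

\noindent\textbf{Step 1: The effect of one sample.}
Let $\bd:=\hb-\hb_-=w\rho\bM_-\bz$, and let $\bv$ depend only on the first $n-1$ samples. Cauchy--Schwarz and \eqref{eq:mom} give
\[
\|\<\bv,\bd\>\|_{q,-}\lesssim q^\gamma\|\bv\|_2\,H^{1/2}\,\frac Un,\qquad\quad
\big\|\,\|\bd\|_2^2\,\big\|_{q,-}\lesssim q^{2\gamma}H\,\frac{U^2}n .
\]
The vectors $\hb_--\bbeta_0$ and $\ob-\bbeta_0$ have norm at most $H^{1/2}$, so $\|\bg(\hb_-)\|_2\le2H^{1/2}$. Hence $\cR$ and $Q$ are quadratics whose gradients at $\hb_-$ have norm at most $3H^{1/2}$. Their Hessians have norm at most $2$. For $\Phi\in\{\cR,Q\}$, it follows that
\begin{equation}\label{eq:stab}
\|\Phi(\hb)-\Phi(\hb_-)\|_{q,-}\lesssim q^{2\gamma}\,\frac{HU^2}n,\qquad\text{where}\quad\frac{HU^2}n\prec\frac{\nu^4N}n .
\end{equation}

\noindent\textbf{Step 2: Martingale part.}
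Lemma \ref{lem:conc} and \eqref{eq:stab} yield
\begin{equation}\label{eq:mart}
\cR(\hb)-\E\cR(\hb)\prec\nu^4\sqrt{\frac{\log n}n}\,N .
\end{equation}

\noindent\textbf{Step 3: Deterministic part.}
Insert \eqref{eq:normal} into \eqref{eq:key} and take expectations. By \eqref{eq:SM}, $\<\bg(\hb),\bz\>=\<\bg(\hb_-),\bz\>+w\rho T$. Exchangeability therefore gives the exact relation
\[
\E\cR(\hb)-N=\E Q(\hb)+\E\Big[\frac w{w_*}\,\rho\,\<\bg(\hb_-),\bz\>\Big]+\E\Big[\frac{w^2}{w_*}\,T\rho^2\Big].
\]
By \eqref{eq:rho}, we have $\E[\rho\<\bg(\hb_-),\bz\>]=-\E Q(\hb_-)$ and $\E[\rho^2]=\E\cR(\hb_-)$. Also $w^2/w_*=w_*+(w/w_*-1)(w+w_*)$. Rearranging,
\begin{align*}
(1-\Upsilon)\,\E\cR(\hb)-N={}&\E\big[Q(\hb)-Q(\hb_-)\big]-\Upsilon\,\E\big[\cR(\hb)-\cR(\hb_-)\big]\\
&+\E\Big[\Big(\frac w{w_*}-1\Big)\Big\{\rho\,\<\bg(\hb_-),\bz\>+(w+w_*)T\rho^2\Big\}\Big]\\
&+\E\big[(w_*T-\Upsilon)\rho^2\big].
\end{align*}
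We bound the three lines in absolute value.
\begin{itemize}
\item The first is $\lesssim\nu^4N/n$ by \eqref{eq:stab}.
\item In the second, $\|w/w_*-1\|_{L^2}\lesssim\varphi_1\nu^3/\sqrt n$ by Proposition \ref{prop:forms} and $1/w_*\le\nu/\eta$. By H\"older's inequality and \eqref{eq:mom}, the term in braces has conditional $L^2$ norm $\lesssim UH$, and $UH\prec\nu^3N$. So this line is $\lesssim\varphi_1\nu^6N/\sqrt n$.
\item The third is $\lesssim\varphi_1\nu^5N/\sqrt n$, by Proposition \ref{prop:forms} and $\|\rho^2\|_{2,-}\lesssim H$.
\end{itemize}
Dividing by $1-\Upsilon$, we get
\begin{equation}\label{eq:det}
|\E\cR(\hb)-\sR_{n,0}|\lesssim\frac{\varphi_1\nu^6}{\sqrt n}\,\sR_{n,0}.
\end{equation}

\noindent\textbf{Step 4: Concluding.}
Each of $\hb$ and $\ob$ minimizes its own objective, so
\[
\|\by-\bZ\hb\|_2^2+\hb^\sT\bLambda\hb\le n\hat N+\ob^\sT\bLambda\ob,\qquad\quad
\mu N+\ob^\sT\bLambda\ob\le\mu\cR(\hb)+\hb^\sT\bLambda\hb .
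\]
Adding the two inequalities gives $\|\by-\bZ\hb\|_2^2/n\le\hat N+\cR(\hb)$. Moreover, $\|\bM\|_\op\le U/n$ and $N\le\sR_{n,0}$. The theorem now follows from \eqref{eq:det} and Markov's inequality applied to \eqref{eq:mart}, $U\prec\nu$ and $\hat N\prec N$. The total failure probability is at most $3n^{-D-1}\le n^{-D}$.\qed

\subsection{Technical bounds}\label{app:tech}

We use the following general results. The first is the Rosenthal--Burkholder inequality in the form of \cite[Theorem 4.1]{Pin94}. There is a universal $C$ such that, for real martingale differences $\zeta_i$ with filtration $(\mathcal F_i)$ and all $q\ge2$,
\begin{equation}\label{eq:pinelis}
\Big\|\sum_i\zeta_i\Big\|_{L^q}\le C\sqrt q\,\Big\|\sum_i\E[\zeta_i^2\mid\mathcal F_{i-1}]\Big\|_{L^{q/2}}^{1/2}+Cq\,\big\|\max_i|\zeta_i|\big\|_{L^q}.
\end{equation}
Next, let $\chi:\R\to[0,1]$ be $L$-Lipschitz with $\chi(0)=0$, let $\cV\subset\R^\evn$ be bounded, and set
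\[
\Gamma:=\sup_{\bv\in\cV}\sum_{i<n}\big\{\E\chi(\<\bv,\bz_i\>)-\chi(\<\bv,\bz_i\>)\big\}.
\]
Let $s_i$ be independent random signs. The symmetrization, contraction and bounded differences inequalities \cite[Chapters 6 and 11]{BLM13} give
\begin{equation}\label{eq:emp}
\E\Gamma\le2L\,\E\sup_{\bv\in\cV}\Big\<\bv,\sum_{i<n}s_i\bz_i\Big\>,\qquad\quad\P(\Gamma>\E\Gamma+u)\le e^{-2u^2/n}\quad(u>0).
\end{equation}

\subsubsection{Proof of Lemma \ref{lem:conc}}

Let $F_i,W_i$ be $F_-,W$ evaluated on the sample with point $i$ deleted. Let $\E_i$ be the expectation given the first $i$ points. Then $F-\E F=\sum_i\zeta_i$, where
\[
\zeta_i:=(\E_i-\E_{i-1})F=(\E_i-\E_{i-1})(F-F_i).
\]
By symmetry and Jensen's inequality, $\|\zeta_i\|_{L^q}\le2q^{2\gamma}\|W\|_{L^q}$ and $\E_{i-1}\zeta_i^2\le\E_{i-1}(F-F_i)^2\le2^{4\gamma}\E_{i-1}W_i^2$. Using $\max_i|\zeta_i|^q\le\sum_i|\zeta_i|^q$ in \eqref{eq:pinelis}, we get
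\[
\|F-\E F\|_{L^q}\lesssim\big(\sqrt{qn}+q^{1+2\gamma}n^{1/q}\big)\|W\|_{L^q}.
\]
Take $q=2$ for the first claim, and $q=k\log n$ with $k\ge2$ for the second.\qed

\subsubsection{Proof of Lemma \ref{lem:apriori}}\label{app:apriori}

Let $\chi(u):=\min(u^2,1)$, which is $2$-Lipschitz. By \eqref{a1} and the Paley--Zygmund inequality, there is $c=c_x\in(0,1)$ such that $\E\chi(\<\bv,\bz\>)\ge c$ for all unit vectors $\bv$. Fix $\eta:=(c/64)^2$, and put $t:=\eta n/\nu$.

\medskip\noindent\textbf{Step 1: Bounding $\mu$.}
The $j$-th diagonal entry of $\bP_t$ is at most $\min(1,t\xi_j/\lambda_+)$. By \eqref{eq:nu},
\[
h(t)\le t+\eta n+t(\nu-1)=2\eta n\le n .
\]
Hence $\mu\ge t$ and $\Tr(\bP_t)\le2\eta n$.

\medskip\noindent\textbf{Step 2: Bounding $U$.}
Let $\cV$ be the set of unit vectors with $\bv^\sT\bLambda\bv\le t$. Unit vectors outside $\cV$ always satisfy $\bv^\sT\bM_-^{-1}\bv\ge t$. On $\cV$ we have $\bv^\sT\bP_t^{-1}\bv\le2$, so \eqref{eq:emp} and Cauchy--Schwarz give
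\[
\E\Gamma\le4\sqrt2\;\E\Big\|\bP_t^{1/2}\sum_{i<n}s_i\bz_i\Big\|_2\le4\sqrt{2n\Tr(\bP_t)}\le\frac{cn}8 .
\]
Thus $\Gamma\le cn/4$ outside an event of probability at most $e^{-c^2n/32}$. In that case, every $\bv\in\cV$ satisfies $\sum_{i<n}\<\bv,\bz_i\>^2\ge c(n-1)-cn/4\ge t$, and so $\bM_-^{-1}\succeq t\id$.

In all cases, $\bM_-^{-1}\succeq\bLambda\succeq\lambda_+\id$, and $t/\lambda_+\le n^{K+1}$ by \eqref{eq:nu}. Therefore $t+\bLambda\preceq V\bM_-^{-1}$, where $V:=2$ on the good event and $V:=1+n^{K+1}$ on its complement. The complement is exponentially unlikely, so $V\prec1$. Inverting gives $\bM_-\preceq V\bP_t/t$, and hence $U\le1+2Vn/t\prec\nu$.

\medskip\noindent\textbf{Step 3: Bounding $\hat N$ and $H$.}
Apply Lemma \ref{lem:conc} to $F=\hat N$, with $F_-$ the same sum without its last term. By \eqref{eq:mom} we may take $a=N/n$. Since $\E\hat N=N$, we get $\hat N\prec N$. Next, $\bLambda\ob=\mu(\bbeta_0-\ob)$ implies
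\[
\hb_--\ob=\bM_-\bZ_-^\sT(\by_--\bZ_-\ob)-\mu\bM_-(\bbeta_0-\ob).
\]
We have $\|\bM_-\bZ_-^\sT\|_\op^2\le\|\bM_-\|_\op\le U/n$ and $\mu\le n$, so $\|\hb_--\ob\|_2\le U(\hat N^{1/2}+N^{1/2})$. It follows that $H\le3N+2\|\hb_--\ob\|_2^2\prec\nu^2N$.\qed

\section{Proof for the test error}\label{app:test}

We compare the truncated model with the full one, first for the deterministic equivalents and then for the estimators.

\subsection{The reduced deterministic equivalent}

\begin{lemma}\label{lem:reduced}
Assume \eqref{eq:nu} and $\delta\le1/2$. Then $\lambda_*$ is well defined, $\sR_{n,0}\le2\sR_n$, and $|\sR_{n,0}-\sR_n|\lesssim\nu\delta^2\sR_n$.
\end{lemma}

\begin{proof}
Let $\lambda_0:=\lambda_+/\mu$. Then $P_{jj}=\xi_j/(\xi_j+\lambda_0)$, and $\xi_{\evn+1}\le\delta^2\lambda_+/n\le\delta^2\lambda_0$. The equation $h(\mu)=n$ reads
\[
n=\frac\lambda{\lambda_0}+\sum_{j\le\evn}\frac{\xi_j}{\xi_j+\lambda_0}+\sum_{j>\evn}\frac{\xi_j}{\lambda_0}.
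\]
The function $\Psi(s):=\lambda/s+\sum_j\xi_j/(\xi_j+s)$ is continuous and strictly decreasing. Comparing term by term gives $\Psi(\lambda_0)\le n\le\Psi(\lambda_0-\xi_{\evn+1})$. So the solution of $\Psi(\lambda_*)=n$ exists, and $\lambda_0-\xi_{\evn+1}\le\lambda_*\le\lambda_0$.

Put $\pi_j:=\xi_j/(\xi_j+\lambda_*)<1$, so that $\sum_j\pi_j\le n$. The bounds on $\lambda_*$ give $\pi_j\le\delta^2$ for $j>\evn$. For $j\le\evn$, they show that both $P_{jj}/\pi_j$ and $(1-\pi_j)/(1-P_{jj})$ lie in $[1-\delta^2,1]$. Write $\sR_n=N_*/(1-\Upsilon_*)$, with $N_*=\sigma_\eps^2+\sum_j(1-\pi_j)^2\beta_{*,j}^2$ and $\Upsilon_*=\frac1n\sum_j\pi_j^2<1$. Then
\[
(1-\delta^2)^2N\le N_*\le N,\qquad\quad0\le\Upsilon_*-\Upsilon\le\frac{2\delta^2}n\sum_j\pi_j\le2\delta^2 .
\]
Hence
\[
\Big(1-\frac{2\delta^2}{1-\Upsilon}\Big)\sR_n\le\frac{N_*}{1-\Upsilon}\le\sR_{n,0}\le\frac{\sR_n}{(1-\delta^2)^2}.
\]
The claims follow, since $(1-\Upsilon)^{-1}\le n/\mu\le\nu/\eta$.
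\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\noindent\textbf{Step 1: Restoring the high-degree features.}
Suppose that $\evn<\infty$. We work on the intersection of the events in Theorem \ref{thm:trunc} and Assumption \ref{ass:x}.(b), which has probability at least $1-n^{-D}-p_2$. Let $\br:=\by-\bZ\hb$. By Theorem \ref{thm:trunc}, Lemma \ref{lem:reduced} and \eqref{eq:cond},
\[
\cR(\hb)\lesssim\sR_n,\qquad\quad\|\br\|_2^2\lesssim n\sR_n .
\]
Let $\bG:=(\bX_0\bX_0^\sT+\lambda_+)^{-1}$. Then $\bSigma_0^{1/2}\bX_0^\sT\bG=\bM\bZ^\sT$ and $\lambda_+\bG\by=\br$. The matrix $\bX\bX^\sT+\lambda=\bG^{-1}+\bDelta$ is at least $\frac12\lambda_+\id$, so $\ba$ is well defined, and $\ba=\bG(\by-\bDelta\ba)$. Since $\|\bG\bDelta\|_\op\le1/2$, this gives $\lambda_+\|\ba\|_2\le2\|\br\|_2$.

The two blocks of the KRR coefficient vector therefore satisfy
\begin{align*}
\|\bSigma_0^{1/2}\bX_0^\sT\ba-\hb\|_2^2&=\|\bM\bZ^\sT\bDelta\ba\|_2^2\le4\delta^2\|\bM\|_\op\|\br\|_2^2\lesssim\nu\delta^2\sR_n,\\
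\|\bSigma_+^{1/2}\bX_+^\sT\ba\|_2^2&\le\tfrac32\,\xi_{\evn+1}\lambda_+\|\ba\|_2^2\le\frac{6\|\br\|_2^2}{r_\lambda(\evn)}\lesssim\delta^2\sR_n .
\end{align*}
Replacing $\bSigma^{1/2}\bX^\sT\ba$ by $(\hb,\boldsymbol 0)$ in \eqref{eq:test} gives $\cR(\hb)$. By the triangle inequality, $|\cR_\test^{1/2}-\cR(\hb)^{1/2}|\lesssim\delta(\nu\sR_n)^{1/2}$, and so
\[
|\cR_\test-\cR(\hb)|\lesssim(\sqrt\nu\,\delta+\nu\delta^2)\,\sR_n\lesssim\nu\delta\,\sR_n .
\]
Adding the errors from Theorem \ref{thm:trunc} and Lemma \ref{lem:reduced} proves \eqref{eq:main} for finite $\evn$.

\medskip\noindent\textbf{Step 2: The case $\evn=\infty$.}
Here $\lambda=\lambda_+>0$ and $\delta=0$. Fix $\delta'\in(0,1/2]$, and consider a finite cutoff $k$. Assumption \ref{ass:x}.(a) and condition \eqref{eq:nu} hold at $k$ with the same constants and the same $\nu$. Assumption \ref{ass:x}.(c) holds at $k$ by \eqref{a1} and Fatou's lemma, because the tail of the target is an $L^2$ limit of finite linear forms in $\bz$.

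As $k\to\infty$, we have $\E\|\bDelta\|_\op\le(n+1)\sum_{j>k}\xi_j\to0$ and $r_\lambda(k)\to\infty$. So, for large $k$, Assumption \ref{ass:x}.(b) holds with $p_2=\delta'$ and $\varphi_2=\delta'\sqrt{r_\lambda(k)/n}\ge1$. Neither $\cR_\test$ nor $\sR_n$ depends on the cutoff. Step 1 thus gives
\[
|\cR_\test-\sR_n|\le C_{x,\eps,D,K}\Big\{\varphi_1\nu^6\sqrt{\log(n)/n}+\nu\delta'\Big\}\sR_n
\]
with probability at least $1-n^{-D}-\delta'$. Letting $\delta'\downarrow0$ completes the proof.\qed

\end{document}
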